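\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\def\EE{\mathbb{E}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\PP{\mathcal{P}}
\def\ba{\mathbf{a}}
\def\bg{\mathbf{g}}
\def\bh{\mathbf{h}}
\def\bl{\mathbf{l}}
\def\bq{\mathbf{q}}
\def\br{\mathbf{r}}
\def\bs{\mathbf{s}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\by{\mathbf{y}}
\def\bG{\mathbf{G}}
\def\bY{\mathbf{Y}}
\def\Reg{\mathrm{Reg}}
\def\diag{\mathrm{diag}}
\newcommand{\bulletpoint}{\noindent$\bullet$\;\;}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Adaptive row and column weights that compete with\\ the best factored preconditioner in hindsight}
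\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Memory-efficient adaptive gradient algorithms store one weight for each row and each column of a parameter matrix. AdaGrad, which stores one weight for each entry, has regret within a constant factor of the bound of the best diagonal preconditioner in hindsight. The corresponding guarantee for row-times-column preconditioners has remained open. We establish it. The proposed algorithm stores $n+r+1$ numbers for an $n\times r$ matrix, has a closed-form update, and competes with the best factored preconditioner within an absolute constant on every gradient sequence. For tensors of order $p$, an implicit variant attains the factor $\sqrt{ep}$ in all dimensions. This is optimal up to $O(\sqrt{\log p})$ for the mirror descent bound of factored weights. The algorithm couples the row and column statistics and lets its weights decrease, and we show that both features are necessary. Weights computed from row and column norms, as in Adafactor, diagonal Shampoo, and RASA, lose a factor $\Omega(n^{1/3})$ in regret. Non-decreasing factored weights lose a factor exponential in $p$.
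\end{abstract}

\section{Introduction}\label{sec:intro}

Adaptive gradient algorithms give every coordinate its own learning rate. Their classical justification is a competitive guarantee: AdaGrad knows nothing about future gradients, yet its regret is at most $\sqrt2$ times the bound of the best diagonal preconditioner chosen in hindsight \citep{mcmahan10,duchi11}. The price is a table of statistics as large as the model. Factored methods avoid this table by storing statistics only for the rows and columns of a matrix, or for the slices of a tensor. Examples are Adafactor \citep{shazeer18}, diagonal Shampoo \citep{gupta18}, SM3 \citep{anil19}, and extreme tensoring \citep{chen20}.

In this paper, we ask whether the competitive guarantee survives this compression. \emph{Can an algorithm that stores only the factors compete with the best factored preconditioner in hindsight?} The known regret bounds of factored methods do not say so. The general theory of structured preconditioners gives such a guarantee when the class forms a matrix algebra, and Kronecker products fall outside it \citep{gupta17,xie25}. There are two obstacles. The best factored preconditioner does not grow monotonically as gradients arrive. Moreover, it depends on the full table of squared gradients, which the algorithm cannot keep.

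We start from the RASA algorithm of \citet{kasai19}, designed for stochastic optimization on matrix manifolds. It accumulates the diagonals of the row and column covariance matrices $\bG\bG^\top$ and $\bG^\top\bG$ of the gradient $\bG$, and uses them to rescale $\bG$ from the left and the right into an adapted gradient $\tilde\bG$. We keep this two-sided structure and feed the adapted gradient back into it. Our statistics are the diagonals of $\bG\tilde\bG^\top$ and $\bG^\top\tilde\bG$. The weight of a row then records how much that row has contributed to the regret bound. We call the resulting algorithm CoFA.

We prove that CoFA answers the question affirmatively, for matrices and for tensors of every order. The analysis views the weights as maximum likelihood estimates of a product distribution, for which row and column sums are sufficient statistics. As a consequence, $n+r$ weights match the bound of entry-wise AdaGrad up to a constant whenever the table of gradient magnitudes has bounded nonnegative rank.

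In summary, we contribute the following.\newline
\bulletpoint We give a closed-form algorithm that is $14$-competitive for matrices, and an implicit variant that is $\sqrt{ep}$-competitive for tensors of order $p$.\newline
\bulletpoint We show that weights computed from row and column norms, and non-decreasing factored weights, both lose factors polynomial in the dimension.\newline
\bulletpoint We show that the mirror descent bound of any factored weights loses a factor $\Omega(\sqrt{p/\log p})$.

Section~\ref{sec:prelim} fixes the setting and recalls existing adaptive weights. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:related} covers earlier work, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

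Products, quotients, powers, maxima, and inequalities of arrays are entry-wise. We use $0/0=0$, $a/0=\infty$ for $a>0$, and $a_+=\max(a,0)$. Logarithms are natural. A sum of the form $\langle\by,\log(\cdot)\rangle$ runs over the entries where $\by$ is positive.

\subsection*{Notions on factored tensors}

Parameters are indexed by $I=[n_1]\times\dots\times[n_p]$, where $p\ge2$ and $d=|I|$. Matrices correspond to $I=[n]\times[r]$. A nonnegative tensor $\bh$ is \emph{factored} if $\bh=\bh^1\otimes\dots\otimes\bh^p$ for nonnegative vectors $\bh^k$, that is, $\bh(i)=\prod_k\bh^k(i_k)$. The $k$-th \emph{marginal} of a tensor $\bY$ is the vector with entries $m_k(\bY)(j)=\sum_{i:\,i_k=j}\bY(i)$. For $\bY\ge0$, let
\begin{equation}\label{eq:P}
\PP(\bY)=\|\bY\|_1^{1-p}\;m_1(\bY)\otimes\dots\otimes m_p(\bY),\qquad \PP(0)=0.
\end{equation}
This is the factored tensor with the same marginals as $\bY$. For matrices, it is the rank-one approximation used by \citet{shazeer18}.

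\subsection*{Online mirror descent update}

In round $t$, the learner plays a point $x_t$ of a convex set $\X\subset\R^I$ and receives a subgradient $\bg_t$ of a convex loss. The subgradients may be chosen adversarially. We study
\[
\Reg_T=\max_{u\in\X}\sum_{t=1}^T\langle\bg_t,x_t-u\rangle,
\]
which bounds the regret for the convex losses. After seeing $\bg_t$, the learner selects weights $\bw_t\ge0$, positive wherever $\bg_t\ne0$, and moves to
\begin{equation}\label{eq:omd}
x_{t+1}\in\arg\min_{x\in\X}\;\alpha\langle\bg_t,x\rangle+\tfrac12\|x-x_t\|_{\bw_t}^2,\qquad \|x\|_{\bw}^2=\sum_i\bw(i)x(i)^2 .
\end{equation}
On a box, we take $x_t-\alpha\bg_t/\bw_t$ clipped to the box.

\subsection*{Existing adaptive weights}

Let $\bs_t=\sum_{\tau\le t}\bg_\tau^2$. AdaGrad uses $\bw_t=\sqrt{\bs_t}$, and its regret bound is proportional to $\|\sqrt{\bs_T}\|_1$. Up to moving averages and step size schedules, Adafactor uses $\sqrt{\PP(\bs_t)}$, while diagonal Shampoo and extreme tensoring use $\bigotimes_k m_k(\bs_t)^{1/(2p)}$. RASA takes moving averages of $\diag(\bG_t\bG_t^\top)$ and $\diag(\bG_t^\top\bG_t)$, forms their running maxima $\hat\bl_t$ and $\hat\br_t$, and uses $\hat\bl_t^{1/4}\otimes\hat\br_t^{1/4}$.

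\section{Coupled factored adaptation}\label{sec:alg}

The AdaGrad weights $\bv_t=\sqrt{\bs_t}$ satisfy two relations:
\[
\bv_t^2=\sum_{\tau\le t}\bg_\tau^2
\qquad\text{and}\qquad
\bv_t\le\sum_{\tau\le t}\frac{\bg_\tau^2}{\bv_\tau}\le2\bv_t .
\]
The factored methods above compress the first sum. We compress the second one, and maintain
\begin{equation}\label{eq:general}
\by_t=\frac{\bg_t^2}{\bw_t},\qquad \bY_t=\sum_{\tau\le t}\by_\tau,\qquad z_t=\|\bY_t\|_1,\qquad \bv_t=\PP(\bY_t).
\end{equation}
Only $z_t$ and the marginals $\ba_t^k=m_k(\bY_t)$ are stored. The tensor $\bY_t$ appears in the analysis alone.

The natural choice is $\bw_t=\bv_t$. It turns (\ref{eq:general}) into the equation
\begin{equation}\label{eq:implicit}
\bv_t=\PP\big(\bY_{t-1}+\bg_t^2/\bv_t\big),
\end{equation}
which involves the past only through the stored marginals. A solution always exists. It is obtained by minimizing $\|\bv\|_1-\langle\bv_{t-1},\log\bv\rangle+\|\bg_t^2/\bv\|_1$ over factored $\bv$, a problem that is convex in the logarithms of the factors (Section~\ref{app:implicit}).

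\subsection*{Explicit adaptation and the proposed algorithm}

To avoid an inner solver, we may use the previous weights $\bv_{t-1}$. These can be much too small on a row that has seen little gradient so far. We therefore bound them below by the current gradient, which needs no storage:
\begin{equation}\label{eq:explicit}
\bw_t=\max\big(\bv_{t-1},\sqrt p\,|\bg_t|\big).
\end{equation}
For a matrix gradient $\bG_t$, with row weights $\bl_t=\ba_t^1$ and column weights $\br_t=\ba^2_t$, this gives
\[
\tilde\bG_t=\frac{\bG_t}{\max\big(\bl_{t-1}\br_{t-1}^\top/z_{t-1},\ \sqrt2\,|\bG_t|\big)},\qquad
\begin{array}{l}
\bl_t=\bl_{t-1}+\diag(\bG_t\tilde\bG_t^\top),\\[2pt]
\br_t=\br_{t-1}+\diag(\bG_t^\top\tilde\bG_t).
\end{array}
\]
Algorithm~\ref{alg:cofa} states the method for tensors. We call it CoFA (\textbf{Co}upled \textbf{F}actored \textbf{A}daptation) and consider two variants:
\begin{itemize}
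\item CoFA, which uses the explicit weights (\ref{eq:explicit}).
\item CoFA-I, which replaces step~4 by $\bw_t=\bv_t$, where $\bv_t$ solves (\ref{eq:implicit}).
\end{itemize}
Besides the iterate, both keep $1+\sum_kn_k$ numbers between rounds. On a box, a round of CoFA costs $O(p)$ operations per nonzero gradient entry.

\begin{algorithm}[t]
\caption{Coupled factored adaptation}\label{alg:cofa}
\begin{algorithmic}[1]
\REQUIRE Step size $\alpha$.
\STATE Initialize $x_1\in\X$, $z_0=0$, and $\ba_0^k=0$ for $k\in[p]$.
\FOR{$t=1,2,\ldots$}
\STATE Receive the subgradient $\bg_t$ at $x_t$.
\STATE Set $\bw_t=\max\big(\ba^1_{t-1}\otimes\dots\otimes\ba_{t-1}^p/z_{t-1}^{p-1},\ \sqrt p\,|\bg_t|\big)$.
\STATE Set $\by_t=\bg_t^2/\bw_t$.
\STATE Update $\ba_t^k=\ba_{t-1}^k+m_k(\by_t)$ for $k\in[p]$, and $z_t=z_{t-1}+\|\by_t\|_1$.
\STATE Compute $x_{t+1}$ by (\ref{eq:omd}).
\ENDFOR
\end{algorithmic}
\end{algorithm}

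{\bf Remark 1:} The marginals only grow, but $\bv_t$ does not. Because of the division by $z_t^{p-1}$, an entry whose row and column are idle loses weight while other entries are active. Section~\ref{sec:monotone} shows that such decreases are essential.

\section{Regret analysis}\label{sec:analysis}

We define the benchmark and recall the standard regret decomposition, and then state the main results.

\subsection{Definitions and assumptions}

\begin{assumption}\label{as:1}
The set $\X$ is closed and convex, and $\|x-x'\|_\infty\le D$ for all $x,x'\in\X$.
\end{assumption}
No bound on the gradients and no knowledge of the horizon is assumed.

\begin{Def}\label{def:phi}
The \emph{factored benchmark} of a gradient sequence is
\[
\Phi_T=\inf_{\bh\ne0\ \mathrm{factored}}\sqrt{\|\bh\|_1\,\|\bs_T/\bh\|_1}.
\]
An algorithm is \emph{$\kappa$-competitive} if $\Reg_T\le\kappa D\Phi_T$ for all $T$ and all gradient sequences.
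\end{Def}

The following bound is standard \citep{duchi11}. We state it for weights that need not be monotone.

\begin{Lem}\label{lem:omd}
Let $\bw_0=0$. Define the \emph{variation} $V_T=\sum_{t=1}^T\|(\bw_t-\bw_{t-1})_+\|_1$ and the \emph{energy} $E_T=\sum_{t=1}^T\|\bg_t^2/\bw_t\|_1$. Under Assumption~\ref{as:1}, the update (\ref{eq:omd}) satisfies
\[
\Reg_T\le\frac{D^2}{2\alpha}V_T+\frac\alpha2E_T .
\]
\end{Lem}

For constant weights $\bh$ and the best $\alpha$, the right-hand side is $D\sqrt{\|\bh\|_1\|\bs_T/\bh\|_1}$. Thus $D\Phi_T$ is the bound of the best factored preconditioner in hindsight, and Definition~\ref{def:phi} follows the competitive analysis of \citet{mcmahan10}. We also write $\Gamma_T=\sum_i\max_{t\le T}|\bg_t(i)|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gamma}
\Gamma_T\le\|\sqrt{\bs_T}\|_1\le\Phi_T .
\end{equation}

\subsection{Regret analysis of Algorithm~\ref{alg:cofa}}

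The entry-by-entry analysis of AdaGrad does not apply here, for three reasons.
\begin{itemize}
\item The weights are not monotone, so the variation does not telescope.
\item The weights need not dominate $\sqrt{\bs_t}$, so the energy has to be bounded globally.
\item The explicit weights lag behind the statistics by one round.
\end{itemize}
The three parts of the next lemma address these points in order.

\begin{Lem}\label{lem:key}
For any weights $\bw_t$, define $\by_t,z_t,\bv_t$ by (\ref{eq:general}), and suppose that $z_T>0$. Let $\Lambda_T=\sum_{t=1}^T\langle\by_t,\log(\bv_t/\bw_t)\rangle$. Then:
\begin{enumerate}
\item[(a)] $\sum_{t=1}^T\|(\bv_t-\bv_{t-1})_+\|_1\le p\,z_T$.
\item[(b)] $z_T\log\big(z_T^2/(e\Phi_T^2)\big)\le\Lambda_T$.
\item[(c)] For the weights (\ref{eq:explicit}), $\Lambda_T\le z_T/2+\sqrt p\,\log(5p)\,\Gamma_T$.
\end{enumerate}
\end{Lem}

Our main result is the following.

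\begin{Thm}\label{thm:main}
Let Assumption~\ref{as:1} hold. For every $T$ and every gradient sequence, CoFA-I with $\alpha=D\sqrt p$ satisfies
\[
\Reg_T\le\sqrt{ep}\;D\,\Phi_T,
\]
and CoFA with $\alpha=D\sqrt{2p}$ satisfies
\[
\Reg_T\le D\max\big\{4\sqrt p\;\Phi_T,\ 3p\log(5p)\,\Gamma_T\big\}.
\]
In particular, for matrices of any size, CoFA-I is $\sqrt{2e}$-competitive and CoFA is $14$-competitive.
\end{Thm}

\noindent{\bf Proof sketch:} The energy equals $z_T$ and the variation is $O(pz_T)$, so it suffices to bound $z_T$. The tensor $\bv_t/z_t$ is the product distribution of maximum likelihood for the data $\bY_t$. Hence, the sequence of these distributions has at least the log-likelihood of any fixed product distribution. The log-sum inequality turns this comparison into Lemma~\ref{lem:key}(b). For CoFA-I we have $\Lambda_T=0$, which gives $z_T\le\sqrt e\,\Phi_T$. For CoFA we use part (c). Section~\ref{app:main} has the details.

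{\bf Remark 2:} For bounded gradients, $\Gamma_T$ stays bounded as $T$ grows, so both variants have leading term $O(\sqrt p\,D\Phi_T)$. If every $n_k$ equals $2$, then CoFA-I stores $2\log_2d+1$ numbers and is $O(\sqrt{\log d})$-competitive.

We next compare the benchmark with the bound of entry-wise AdaGrad.

\begin{Cor}[Comparison with AdaGrad]\label{cor:rank}
If $\sqrt{\bs_T}\le\bu_1+\dots+\bu_K$ for factored tensors $\bu_c$, then
\[
\Phi_T\le K^{(p-1)/2}\sum_{c=1}^K\|\bu_c\|_1 .
\]
In particular, if $\sqrt{\bs_T}$ is a matrix of nonnegative rank $K$, then CoFA has $\Reg_T\le14\sqrt K\,D\,\|\sqrt{\bs_T}\|_1$.
\end{Cor}

The guarantee carries over to stochastic optimization, where the algorithm adapts to all factored norms at once.

\begin{Cor}[Convergence rate]\label{cor:rate}
Let $f$ be convex and differentiable on $\R^I$, with a global minimizer $x^*\in\X$. Let $\bh>0$ be any factored tensor with $\|\bh\|_1=1$. Suppose that $f$ is $L$-smooth with respect to $\|\cdot\|_\bh$, and that, conditionally on the past, $\EE\bg_t=\nabla f(x_t)$ and $\EE\|\bg_t-\nabla f(x_t)\|^2_{1/\bh}\le\sigma^2$. Then, with the step sizes of Theorem~\ref{thm:main}, the average $\bar x_T$ of $x_1,\dots,x_T$ satisfies
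\[
\EE f(\bar x_T)-f(x^*)\le\frac{2\kappa^2D^2L}{T}+\frac{\kappa D\sigma}{\sqrt T},
\]
where $\kappa=\sqrt{ep}$ for CoFA-I and $\kappa=3p\log(5p)$ for CoFA.
\end{Cor}

\section{Related works}\label{sec:related}

The closest guarantees are those for extreme tensoring and SM3. Omitting damping, \citet{chen20} bound the regret by $D(2\|\bh\|_1\|\sqrt{\bs_T}\|_1)^{1/2}$ for the particular tensor $\bh=\bigotimes_km_k(\bs_T)^{1/(2p)}$, with a tuned step size. Since $\bh\ge\sqrt{\bs_T}$, this bound is never below $\sqrt2D\Phi_T$. For matrices, the bound of \citet{anil19} is proportional to $\|\bu\|_1$, where $\bu\ge\sqrt{\bs_T}$ is the minimum of a row statistic and a column statistic. The superlevel sets of $\bu$ are rectangles. Applying Corollary~\ref{cor:rank} to its top $\lceil\log_2d\rceil$ dyadic levels and a constant matrix gives $\Phi_T=O(\sqrt{\log d})\|\bu\|_1$. So our bound for matrices is never much larger than either one, and by Section~\ref{sec:marginal} it can be polynomially smaller.

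\citet{gupta17} and \citet{xie25} select the best preconditioner of a class for the past gradients. The analysis of \citet{xie25} covers classes closed under sums and products, such as diagonal and one-sided preconditioners, and they observe that it breaks down for Kronecker products. \citet{zhang26} analyze row-wise and column-wise AdaGrad, whose weights are factored with one constant factor. \citet{jiang26} obtain one-sided full-matrix bounds efficiently on the operator-norm ball. Convergence to stationary points is known for two-sided methods \citep{kasai19,li26}, but those results do not compare against the best preconditioner.

Coupled factors have been used in practice. PSGD \citep{li18} fits Kronecker factors by gradient steps, and its whitening criterion is the objective behind Definition~\ref{def:phi}. KL-Shampoo and its relatives update each factor using the inverse of the other \citep{lin25,liu26}. We know of no competitive regret bound for these methods.

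Several of our tools are borrowed. The scalar recursion $v\leftarrow v+g^2/v$ is that of WNGrad \citep{wu18}, and clipped forms of it arise in scale-free online learning \citep{orabona18}. The likelihood property of (\ref{eq:P}) is classical and motivates Adafactor. The comparison with a fixed distribution is the be-the-leader argument of \citet{kalai05}. Our contribution is to apply (\ref{eq:P}) to the accumulated energy and to prove that the result is competitive.

\section{Lower bounds}\label{sec:lower}

In this section, we compare CoFA with three families of algorithms.
\begin{itemize}
\item \emph{Marginal rules} compute $\bw_t$ from the row and column sums and maxima of $\bg_1^2,\dots,\bg_t^2$. The weights need not be factored. This family contains the weights of RASA, diagonal Shampoo, SM3-I, and Adafactor (without update clipping and relative step sizes), for all decay rates, exponents, damping terms, and schedules.
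\item \emph{Monotone factored rules} output factored weights with $\bw_t\ge\bw_{t-1}$, as extreme tensoring does. Monotonicity is the usual device for proving convergence \citep{reddi18,kasai19}.
\item \emph{Factored rules} output arbitrary factored weights, as CoFA-I does.
\end{itemize}
A rule is a deterministic map from $(\bg_1,\dots,\bg_t)$ to $\bw_t$, with no limit on memory or time. We take $\X=[-1,1]^I$ and linear losses, and absorb $\alpha$ into the weights. The regret is then the sum over coordinates of $\sum_tg_tx_t+|\sum_tg_t|$. The next lemma punishes weights that are too small or too large.

\begin{Lem}\label{lem:1d}
Consider one coordinate, and let $\omega>0$.
\begin{enumerate}
\item[(a)] Suppose that $g_tx_t\ge0$ in all rounds. Then the regret is nonnegative. If, in addition, an even number $N$ of successive nonzero gradients have $|g_t|=\sigma\le\omega$ and $w_t\le\omega$, then the regret is at least $N\sigma^2/(2\omega)$.
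\item[(b)] Suppose that $g_tx_t\ge0$ in all rounds so far, and that $w_t\ge\omega$ in $N$ given later rounds. There is $g\in\{0,\pm\omega/N\}$ such that playing $g$ in these rounds, and $0$ in the other later rounds, gives regret at least $\omega/4$.
\end{enumerate}
\end{Lem}

{\bf Remark 3:} Lemma~\ref{lem:1d} shows that the benchmark measures actual regret. Fix a table $\bs>0$ and constant factored weights $\bh>0$. Some sequence with $\bs_T\le\bs$ forces regret $\sum_i\max\{\bh(i)/4,\bs(i)/(2\bh(i))\}$, which is at least $1/\sqrt8$ times the benchmark of $\bs$.

\subsection{Marginal rules}\label{sec:marginal}

Row and column norms cannot locate a small active block when a few heavy rows and columns mask it.

\begin{Thm}\label{thm:marginal}
Let $n$ be a perfect cube. For every marginal rule on $(n+2)\times(n+2)$ matrices, there is a gradient sequence with $\Phi_T\le18n$ and $\Reg_T\ge n^{4/3}/8$.
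\end{Thm}

On the same sequence, CoFA has regret $O(n)$ by Theorem~\ref{thm:main}.

\subsection{Monotone factored rules}\label{sec:monotone}

If a factored tensor is large at two opposite corners, it must also carry a large mass between them. A monotone rule cannot give up the first corner when the second becomes important.

\begin{Thm}\label{thm:monotone}
Let $n_1=\dots=n_p=2$. If a monotone factored rule satisfies $\Reg_T\le\kappa\Phi_T$ for all $T$ and all sequences, then $\kappa\ge\frac18(6/5)^{p/2}\ge\frac18d^{0.13}$.
\end{Thm}

\subsection{Dependence on the order}

The weights of CoFA-I, divided by $\sqrt p$, satisfy $V_T+E_T\le2\sqrt{ep}\,\Phi_T$ by Lemma~\ref{lem:key}. No factored rule does much better.

\begin{Thm}\label{thm:order}
There is an absolute constant $c>0$ such that the following holds for all large $p$. Let $n_1=\dots=n_p=2p$. If a factored rule satisfies $V_T+E_T\le\kappa\Phi_T$ for all $T$ and all sequences, then $\kappa\ge c\sqrt{p/\log p}$.
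\end{Thm}

\section{Discussion and conclusion}\label{sec:conclusion}

Row and column weights can have the same kind of guarantee as AdaGrad, at the memory cost of existing factored methods. To obtain it, the statistics should accumulate the product of the gradient with the adapted gradient. Statistics of the row and column norms cannot give such a guarantee, however they are processed.

Some questions remain. Unlike Theorems~\ref{thm:marginal} and~\ref{thm:monotone}, Theorem~\ref{thm:order} concerns the bound of Lemma~\ref{lem:omd} and not the regret itself, and it leaves a gap of order $\sqrt{\log p}$. We do not know whether a closed-form rule is $O(\sqrt p)$-competitive on every sequence. Finally, our results are for convex problems, and we have not evaluated CoFA empirically.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}\label{app:proofs}

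The proofs follow the order of the statements in the main text.

\subsection{Existence of the implicit update}\label{app:implicit}

If $\bg_t=0$, then $\bv_t=\bv_{t-1}$ solves (\ref{eq:implicit}). Otherwise, let $J_k$ be the set of $j$ such that $\ba_{t-1}^k(j)>0$ or $m_k(\bg_t^2)(j)>0$. Write $\bv=M\,\bh^1\otimes\dots\otimes\bh^p$, where $M>0$ and $\bh^k$ is a probability vector with support $J_k$. The objective given after (\ref{eq:implicit}) becomes
\[
\big(M-z_{t-1}\log M\big)+\sum_k\langle\ba^k_{t-1},-\log\bh^k\rangle+\frac1M\sum_i\frac{\bg_t(i)^2}{\prod_k\bh^k(i_k)} .
\]
The first term is bounded below and tends to infinity with $M$. The other two are nonnegative, and the last is at least $\|\bg_t\|_2^2/M$. On a sublevel set, $M$ is therefore bounded away from $0$ and $\infty$. By the definition of $J_k$, the second or third term then bounds each $\bh^k(j)$, $j\in J_k$, away from $0$. Hence, a minimizer exists.

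Let $\by=\bg_t^2/\bv$ at the minimizer. Stationarity in $M$ gives $M=z_{t-1}+\|\by\|_1$. Stationarity in $\bh^k$ on the simplex shows that $\ba_{t-1}^k+m_k(\by)$ is proportional to $\bh^k$, so it equals $M\bh^k$. This is (\ref{eq:implicit}).

\subsection{Proof of Lemma~\ref{lem:omd}}

\begin{proof}
For $u\in\X$, the optimality condition of (\ref{eq:omd}) gives
\[
2\alpha\langle\bg_t,x_{t+1}-u\rangle\le\|x_t-u\|_{\bw_t}^2-\|x_{t+1}-u\|_{\bw_t}^2-\|x_t-x_{t+1}\|_{\bw_t}^2 .
\]
Young's inequality gives $2\alpha\langle\bg_t,x_t-x_{t+1}\rangle\le\alpha^2\|\bg_t^2/\bw_t\|_1+\|x_t-x_{t+1}\|^2_{\bw_t}$. Adding the two and summing over $t$, we obtain
\[
2\alpha\sum_t\langle\bg_t,x_t-u\rangle\le\sum_t\big\langle\bw_t-\bw_{t-1},(x_t-u)^2\big\rangle+\alpha^2E_T\le D^2V_T+\alpha^2E_T .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Initial rounds with zero gradient contribute nothing, so we assume that $z_1>0$.

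\emph{Part (a).} Let $\bu=z_t^{1-p}\bigotimes_k\ba_{t-1}^k$. Then $\bu\le\bv_t$ because the marginals increase, and $\bu\le\bv_{t-1}$ because $z_t\ge z_{t-1}$. Therefore,
\[
\|(\bv_t-\bv_{t-1})_+\|_1\le\|\bv_t\|_1-\|\bu\|_1=z_t\big(1-(z_{t-1}/z_t)^p\big)\le p(z_t-z_{t-1}).
\]
Summing over $t$ proves (a).

\emph{Part (b).} Let $\bh_t=\bv_t/z_t=\bigotimes_k(\ba_t^k/z_t)$. Any factored $\bh$ with $\|\bh\|_1=1$ is a product of probability vectors $\bh^k$. By Gibbs' inequality in each mode,
\begin{equation}\label{eq:mle}
\langle\bY_t,\log\bh\rangle=\sum_k\langle\ba_t^k,\log\bh^k\rangle\le\sum_k\langle\ba_t^k,\log(\ba_t^k/z_t)\rangle=\langle\bY_t,\log\bh_t\rangle .
\end{equation}
We claim that $\sum_{\tau\le t}\langle\by_\tau,\log\bh_\tau\rangle\ge\langle\bY_t,\log\bh_t\rangle$. For $t=1$, this is an equality. The inductive step follows from $\langle\bY_{t-1},\log\bh_{t-1}\rangle\ge\langle\bY_{t-1},\log\bh_t\rangle$, which is an instance of (\ref{eq:mle}).

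Fix a factored $\bh$ with $\|\bh\|_1=1$ and $\|\bs_T/\bh\|_1<\infty$. The claim and (\ref{eq:mle}) give
\begin{align*}
\sum_t\langle\by_t,\log\bv_t\rangle
&=\sum_t\langle\by_t,\log\bh_t\rangle+\sum_t(z_t-z_{t-1})\log z_t\\
&\ge\sum_t\langle\by_t,\log\bh\rangle+\int_0^{z_T}\log z\,dz .
\end{align*}
We have $\bw_t=\bg_t^2/\by_t$ wherever $\by_t>0$. Hence, by the log-sum inequality,
\[
\Lambda_T\ge\sum_{t,i}\by_t(i)\log\frac{\by_t(i)}{\bg_t(i)^2/\bh(i)}+z_T\log\frac{z_T}e
\ \ge\ z_T\log\frac{z_T}{\|\bs_T/\bh\|_1}+z_T\log\frac{z_T}{e}.
\]
The infimum of $\|\bs_T/\bh\|_1$ over such $\bh$ is $\Phi_T^2$, which proves (b).

\emph{Part (c).} By (\ref{eq:explicit}), we have $\by_t\le|\bg_t|/\sqrt p$ and $\bw_t\ge p\,\by_t$. Write $b_t^k(j)=m_k(\by_t)(j)$ and $\mu^k(j)=\max_{t\le T}b_t^k(j)$. For each $k$, we have $\sum_j\mu^k(j)\le\Gamma_T/\sqrt p$, and so
\begin{equation}\label{eq:mu}
\sum_{k,j}\mu^k(j)\le\sqrt p\,\Gamma_T .
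\end{equation}
Call $(t,k,j)$ a \emph{jump} if $b_t^k(j)>\ba_{t-1}^k(j)$. We split the pairs $(t,i)$ with $\by_t(i)>0$ into two groups.

The first group contains the pairs for which $(t,k,i_k)$ is a jump for some $k$. Since $\log x\le x/e$,
\[
\by_t(i)\log\frac{\bv_t(i)}{\bw_t(i)}\le\by_t(i)\log\frac{\bv_t(i)}{p\,\by_t(i)}\le\frac{\bv_t(i)}{ep}.
\]
The sum of $\bv_t$ over the slice $\{i:i_k=j\}$ is $\ba_t^k(j)$. At a jump, $2\ba_{t-1}^k(j)<\ba_t^k(j)<2\mu^k(j)$. For fixed $(k,j)$, the values $\ba_t^k(j)$ at successive jumps thus more than double, and their sum is at most $4\mu^k(j)$. By (\ref{eq:mu}), the first group contributes at most $\frac4{ep}\sqrt p\,\Gamma_T$ to $\Lambda_T$.

For a pair in the second group, $\ba^k_{t-1}(i_k)\ge b_t^k(i_k)>0$ for all $k$. Since $\bw_t\ge\bv_{t-1}$ and $z_t\ge z_{t-1}$,
\[
\log\frac{\bv_t(i)}{\bw_t(i)}\le\sum_k\log\frac{\ba_t^k(i_k)}{\ba_{t-1}^k(i_k)} .
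\]
The terms on the right are nonnegative. Hence, the second group contributes at most the sum of $b_t^k(j)\log(\ba_t^k(j)/\ba_{t-1}^k(j))$ over all triples that have $b_t^k(j)>0$ and are not jumps. Fix $(k,j)$ with $\mu=\mu^k(j)>0$, and abbreviate $a_t=\ba^k_t(j)$ and $b_t=b_t^k(j)$. For these triples, $b_t\le\min(a_{t-1},\mu)$, and therefore
\[
b_t\log\frac{a_t}{a_{t-1}}\le\int_{a_{t-1}}^{a_t}\min\Big(1,\frac\mu a\Big)da .
\]
As $a_T\ge\mu$, the sum over $t$ is at most $\mu(1+\log(a_T/\mu))\le\mu\log(2p)+a_T/(2p)$. The last step uses $1+\log x\le x$ at $x=a_T/(2p\mu)$. Since $\sum_{k,j}\ba_T^k(j)=pz_T$, the second group contributes at most $\sqrt p\log(2p)\Gamma_T+z_T/2$.

Finally, $\log(2p)+4/(ep)\le\log(5p)$ for $p\ge2$, which proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
If $z_T=0$, then all gradients vanish and the regret is zero. Assume that $z_T>0$. In both variants, $E_T=z_T$.

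For CoFA-I, $\bw_t=\bv_t$ and $\Lambda_T=0$. Lemma~\ref{lem:key} gives $V_T\le pz_T$ and $z_T\le\sqrt e\,\Phi_T$. With $\alpha=D\sqrt p$, Lemma~\ref{lem:omd} yields $\Reg_T\le D\sqrt p\,z_T\le\sqrt{ep}\,D\Phi_T$.

For CoFA, any entry with $\bw_t(i)>\bv_{t-1}(i)$ has $\bw_t(i)=\sqrt p\,|\bg_t(i)|=p\,\by_t(i)$. Hence, $\bv_{t-1}\le\bw_t\le\bv_{t-1}+p\,\by_t$. Setting $\bv_{-1}=0$, we obtain
\[
(\bw_t-\bw_{t-1})_+\le p\,\by_t+(\bv_{t-1}-\bv_{t-2})_+ ,
\]
and Lemma~\ref{lem:key}(a) gives $V_T\le2pz_T$. With $\alpha=D\sqrt{2p}$, Lemma~\ref{lem:omd} yields $\Reg_T\le D\sqrt{2p}\,z_T$.

If $z_T\ge2\sqrt p\log(5p)\Gamma_T$, then Lemma~\ref{lem:key}(c) gives $\Lambda_T\le z_T$, and part (b) gives $z_T\le e\Phi_T$. Thus,
\[
z_T\le\max\{e\Phi_T,\ 2\sqrt p\log(5p)\Gamma_T\}.
\]
The stated bound follows from $e\sqrt2\le4$ and $2\sqrt2\le3$. For $p=2$, use (\ref{eq:gamma}) and $6\log10<14$.
\end{proof}

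\subsection{Proofs of Corollaries~\ref{cor:rank} and~\ref{cor:rate}}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Discard zero terms and write $\bu_c=\pi_c\bq_c$, where $\pi_c=\|\bu_c\|_1$ and $\bq_c=\bigotimes_k\bq_c^k$ is a product of probability vectors. Let $B=\sum_c\pi_c^{2/(p+1)}$ and $\beta_c=\pi_c^{2/(p+1)}/B$. The tensor $\bh=\bigotimes_k\sum_c\beta_c\bq_c^k$ has $\|\bh\|_1=1$ and $\bh\ge\sum_c\beta_c^p\bq_c$. By the Cauchy--Schwarz inequality,
\[
\bs_T\le\Big(\sum_c\pi_c\bq_c\Big)^2\le\bh\sum_c\pi_c^2\beta_c^{-p}\bq_c .
\]
Hence, $\Phi_T^2\le\sum_c\pi_c^2\beta_c^{-p}=B^{p+1}$. By H\"older's inequality, this is at most $K^{p-1}(\sum_c\pi_c)^2$. The statement for matrices follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By Theorem~\ref{thm:main} and (\ref{eq:gamma}), the algorithm is $\kappa$-competitive. Let $\Delta=\sum_t\EE[f(x_t)-f(x^*)]$. Smoothness gives $\|\nabla f(x)\|_{1/\bh}^2\le2L(f(x)-f(x^*))$. Using convexity, unbiasedness, and Jensen's inequality,
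\[
\Delta\le\EE\,\Reg_T\le\kappa D\Big(\sum_t\EE\|\bg_t\|_{1/\bh}^2\Big)^{1/2}\le\kappa D\sqrt{2L\Delta+\sigma^2T}.
\]
Solving for $\Delta$ gives $\Delta\le2\kappa^2D^2L+\kappa D\sigma\sqrt T$. By convexity, $\EE f(\bar x_T)-f(x^*)\le\Delta/T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:1d}}

\begin{proof}
(a) The regret is at least $\sum_tg_tx_t=\sum_t|g_t||x_t|$. Group the $N$ rounds into successive pairs, and let $x,x'$ be the iterates in one pair. By symmetry, suppose that the first gradient is $+\sigma$, so that $x\ge0$. Then $x'=\max(-1,x-\sigma/w_t)$, and
\[
|x|+|x'|\ge x-x'\ge\min(1,\sigma/w_t)\ge\sigma/\omega .
\]
Each pair thus contributes at least $\sigma^2/\omega$.

(b) Let $\theta$ be the sum of the past gradients and $x$ the current iterate. If $|\theta|\ge\omega/4$, take $g=0$. Otherwise, suppose by symmetry that $x\ge0$, and take $g=\omega/N$. Against the comparator $-1$, the past rounds contribute at least $\theta\ge-\omega/4$. Each of the $N$ given rounds lowers the iterate by at most $1/N$. These rounds therefore contribute at least $\frac\omega N\sum_{j=0}^{N-1}(1-j/N)\ge\omega/2$.
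\end{proof}

\subsection{Proof of Theorem~\ref{thm:marginal}}

\begin{proof}
Let $m=n^{2/3}$ and $\omega=\sqrt m/n$, and let $T$ be a large multiple of $4$. Index rows and columns by $[n]\cup\{\circ,\bullet\}$, and call $[n]\times[n]$ the \emph{core}. We use gradients with $\bg_t^2=\bq_t/T$, where the core of $\bq_t$ has row and column sums at most $1$. With $i,j$ ranging over $[n]$, the remaining entries are
\begin{gather*}
\bq_t(i,\circ)=1-\sum_j\bq_t(i,j),\qquad \bq_t(\circ,j)=1-\sum_i\bq_t(i,j),\qquad \bq_t(\circ,\circ)=\sum_{i,j}\bq_t(i,j),\\
\bq_t(i,\bullet)=\bq_t(\bullet,j)=1,\qquad \bq_t(\circ,\bullet)=\bq_t(\bullet,\circ)=\bq_t(\bullet,\bullet)=n .
\end{gather*}
The rows $i$, $\circ$, and $\bullet$ of $\bq_t$ have sums $2$, $2n$, and $3n$, and maxima $1$, $n$, and $n$. The same holds for the columns. Hence, the weights $\bw_1,\dots,\bw_T$ depend neither on the core nor on the signs of the gradients. Outside the core, we choose signs so that $g_tx_t\ge0$. These coordinates have nonnegative regret.

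Call a core entry \emph{fast} if its weight is at most $\omega$ in at least $T/2$ rounds, and \emph{slow} otherwise. All core gradients that are not specified below are zero.

Suppose that at least half of the core entries are fast. By averaging, some $m\times m$ submatrix contains at least $m^2/2$ fast entries. For each of these, choose $T/2$ rounds with weight at most $\omega$. In those rounds, set the entry of $\bq_t$ to $1/m$ and choose the sign so that $g_tx_t\ge0$. For large $T$, Lemma~\ref{lem:1d}(a) gives
\[
\Reg_T\ge\frac{m^2}2\cdot\frac1{4m\omega}=\frac{n^{4/3}}8 .
\]
On the core, $\sqrt{\bs_T}$ is at most $m^{-1/2}$ times the indicator of the submatrix. This is a factored matrix of mass $m^{3/2}=n$.

Otherwise, at least $n^2/2$ entries are slow. Apply Lemma~\ref{lem:1d}(b) to each of them with $N=T/2$. Then $\Reg_T\ge n^2\omega/8=n^{4/3}/8$. The core entries of $\bq_t$ are at most $4\omega^2/T$, which is below $n^{-2}$ for large $T$. So $\sqrt{\bs_T}$ is at most $1/n$ on the core, again a factored bound of mass $n$.

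Outside the core, $\sqrt{\bs_T}$ is at most $1$ on an $n\times2$ block and on a $2\times n$ block, and at most $\sqrt n$ on a $2\times2$ block. In both cases, Corollary~\ref{cor:rank} with $K=4$ gives $\Phi_T\le2(n+4n+4\sqrt n)\le18n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}

\begin{proof}
Let $N$ be even and large enough for the two applications of Lemma~\ref{lem:1d}(a) below. The sequence has three phases. In the first two, the signs are chosen so that $g_tx_t\ge0$.

The first phase has $N$ rounds with $|\bg_t(i)|=N^{-1/2}$ for all $i$, so $\Phi_N=2^p$. Suppose that $\bw_N\le1/(4\kappa)$ everywhere. By monotonicity, the same bound holds in all earlier rounds, and Lemma~\ref{lem:1d}(a) gives $\Reg_N\ge2\kappa\,2^p$. This is impossible, so $\bw_N(i^\circ)>1/(4\kappa)$ for some index $i^\circ$. Let $i'$ be the index that differs from $i^\circ$ in every mode.

The second phase has $N$ rounds with $|\bg_t(i')|=(5^p/N)^{1/2}$ and all other entries zero. The third phase will add at most $1$ to each entry of $\bs_t$. Consider the factored tensor $\bh$ with $\bh^k(i'_k)=2$ and $\bh^k(i_k^\circ)=1/2$. It satisfies
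\[
\|\bh\|_1=\|1/\bh\|_1=5^p/\bh(i')=(5/2)^p .
\]
Hence, $\Phi_t\le\sqrt3\,(5/2)^p\le2(5/2)^p$ throughout. If $\bw_{2N}(i')\le2^p/(8\kappa)$, then Lemma~\ref{lem:1d}(a) gives $\Reg_{2N}\ge4\kappa(5/2)^p$, which is impossible. So $\bw_{2N}(i')>2^p/(8\kappa)$, and $\bw_{2N}(i^\circ)>1/(8\kappa)$ by monotonicity. Writing $\bw_{2N}=\bigotimes_k\bu^k$, H\"older's inequality gives
\[
\|\bw_{2N}\|_1=\prod_k\big(\bu^k(i_k^\circ)+\bu^k(i_k')\big)\ge\big(\bw_{2N}(i^\circ)^{1/p}+\bw_{2N}(i')^{1/p}\big)^p\ge\frac{3^p}{8\kappa}.
\]

The third phase has $N'\ge\max_i\bw_{2N}(i)^2$ rounds. We apply Lemma~\ref{lem:1d}(b) to each coordinate $i$ with $\omega=\bw_{2N}(i)$, as monotonicity allows. This adds at most $\omega^2/N'\le1$ to $\bs_t(i)$. At the end,
\[
\frac{3^p}{32\kappa}\le\frac{\|\bw_{2N}\|_1}4\le\Reg_T\le2\kappa(5/2)^p,
\]
that is, $\kappa^2\ge(6/5)^p/64$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

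\begin{proof}
Let $n=2p$, $\beta=2\log(p)/p$, and $T=\lfloor\beta^{-2}\rfloor$. Draw $\xi_1,\dots,\xi_T$ independently and uniformly from $I$, and let $\bg_t>0$ be given by
\[
\bg_t(i)^2=\big(1+p^2d\,\mathbf 1[i=\xi_t]\big)/T .
\]
All weights are then positive. We show that one factored tensor serves all the points $\xi_t$, whereas an online rule must move for a constant fraction of them.

\emph{Step 1: the benchmark.} The tensor $\bh(i)=\exp(\beta\sum_{t,k}\mathbf 1[\xi_{t,k}=i_k])$ is factored. Let $A_\pm=(1+(e^{\pm\beta}-1)/n)^{Tp}$. For fixed $i$, we have $\EE\bh(i)^{\pm1}=A_\pm$. Since $e^{\beta p}=p^2$ and $(1-1/n)^p\ge1/2$,
\[
\EE\bh(\xi_t)^{-1}=p^{-2}\big(1+(e^{-\beta}-1)/n\big)^{(T-1)p}\le2p^{-2}A_- .
\]
Thus, $\EE\|\bh\|_1=dA_+$ and $\EE\|\bs_T/\bh\|_1\le3dA_-$. Moreover, $A_+A_-\le\exp(T(\cosh\beta-1))\le\exp(T\beta^2)\le e$. By the Cauchy--Schwarz inequality, $\EE\Phi_T\le\sqrt{3e}\,d\le3d$.

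\emph{Step 2: a typical round.} Let $B=3\kappa$, so that $\EE[V_T+E_T]\le dB$. We may assume that $B^2\le p/512$, as otherwise the theorem holds. Draw $t\in\{2,\dots,T\}$ and $i\in I$ uniformly and independently of everything else. Write $\bw=\bw_{t-1}$, $\bw'=\bw_t$, $\xi=\xi_t$, and $\delta=|\bw'-\bw|$. Then
\begin{equation}\label{eq:four}
\EE\frac1{\bw(i)}\le2B,\qquad \EE\frac{p^2}{\bw'(\xi)}\le2B,\qquad \EE\bw(\xi)\le B,\qquad \EE\delta(i)\le\frac{2B}{T-1}.
\end{equation}
The first two bounds follow from the definition of $E_T$ and $T\le2(T-1)$. The third holds because $\xi$ is independent of $\bw$ and $\|\bw\|_1\le V_T$. The fourth holds because $\sum_t\|\bw_t-\bw_{t-1}\|_1\le2V_T$. By Markov's inequality, with probability at least $7/8$,
\begin{equation}\label{eq:ratio}
\frac{\bw'(\xi)}{\bw(\xi)}\ge\frac{p^2/(32B)}{16B}\ge p .
\end{equation}

\emph{Step 3: the old weights near $i$.} Let $i^{(k)}$ be $i$ with its $k$-th component replaced by $\xi_k$, and let $\lambda=1/(128B)$. We claim that, with probability at least $7/8$,
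\begin{equation}\label{eq:floor}
\min\big\{\bw(i),\bw(i^{(1)}),\dots,\bw(i^{(p)})\big\}\ge\lambda .
\end{equation}
Condition on $t$, on $\bw=\bigotimes_k\bu^k$, and on the unordered pairs $\{i_k,\xi_k\}$. The orders within the pairs are then given by independent fair coins. Let $J$ consist of the four modes with the largest values of $|\log\bu^k(i_k)-\log\bu^k(\xi_k)|$, with ties broken by index. The set $J$ does not depend on the coins.

With probability at least $15/16$, some $k\in J$ has $\bu^k(\xi_k)\le\bu^k(i_k)$. For this $k$, the value $\bw(i^{(k)})$ is at most $\bw(i)$ and at most $\bw(i^{(k')})$ for every $k'\notin J$. The minimum in (\ref{eq:floor}) is then attained at one of the four points $i^{(k)}$, $k\in J$. Each of these is obtained by flipping one fixed coin, so it has the same conditional law as $i$. By (\ref{eq:four}), the probability that one of them has weight below $\lambda$ is at most $4\cdot2B\lambda=1/16$. This proves the claim.

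\emph{Step 4: the variation.} Let $\mathcal D$ be the event that $i_k\ne\xi_k$ for all $k$. It has probability at least $1/2$. Hence, $\mathcal D$, (\ref{eq:ratio}), and (\ref{eq:floor}) hold together with probability at least $1/4$. Suppose that they do, and put $Q=p\,\delta(i)+\sum_k\delta(i^{(k)})$.

Both weights are factored, so $\phi=\log(\bw'/\bw)$ is a sum of functions of one mode each. Consequently,
\[
\log p\le\phi(\xi)=\sum_k\phi(i^{(k)})-(p-1)\phi(i).
\]
At the $p+1$ points in (\ref{eq:floor}), we have $\delta\ge\lambda|e^\phi-1|$. Also, $|e^\phi-1|\ge\phi_+$ and $|e^\phi-1|\ge\frac12\min\{1,(-\phi)_+\}$. If $\phi(i)\le-1$, then $Q\ge\lambda p/2$. Otherwise,
\[
Q\ge\frac\lambda2\Big(p\,(-\phi(i))_++\sum_k\phi(i^{(k)})_+\Big)\ge\frac\lambda2\phi(\xi).
\]
In both cases, $Q\ge\frac\lambda2\log p$. Therefore, $\EE[\mathbf 1_{\mathcal D}Q]\ge\frac\lambda8\log p$.

Now fix everything except $i$. On $\mathcal D$, the index $i$ agrees with $\xi$ in no mode, and each $i^{(k)}$ agrees with $\xi$ in exactly one. Every index of the latter kind arises from exactly $n-1$ pairs $(i,k)$. Since $p\le n$, it follows that $\EE[\mathbf 1_{\mathcal D}Q]\le n\,\EE\delta(i)$. Together with (\ref{eq:four}), this gives
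\[
\frac{\log p}{1024B}\le\frac{4pB}{T-1}.
\]
For large $p$, we have $T-1\ge p^2/(8\log^2p)$. Hence, $9\kappa^2=B^2\ge2^{-15}p/\log p$.
\end{proof}

\end{document}
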